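# Multilabel Classification with Partial Abstention: A Dichotomy under Label Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilabel classifier with partial abstention predicts some of $m$ labels, is evaluated on these, and pays a penalty for the rest. For the F-measure and its relatives, Bayes-optimal predictions of this kind have been obtained under the assumption that the labels are conditionally independent. In this paper, we remove that assumption. We consider all continuous monotone measures of precision and recall that vanish when either does, and all continuous monotone penalties on the fraction of abstentions. Under a standard complexity hypothesis, we show that arbitrarily small regret is attainable in polynomial time *if and only if* abstentions and false negatives both have non-increasing marginal cost. In that case, we construct a convex surrogate loss of polynomial size. We also prove, unconditionally, that plug-in prediction with small constant regret requires $2^{\Theta(\sqrt m)}$ statistics of the label distribution, whereas $m^2+1$ suffice for the F-measure without abstention.

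## 1 Introduction

A classifier with a reject option may decline to answer when an error would be too likely (Chow 1970). In multilabel classification (MLC), this choice arises for each label, so a learner can commit to one part of a labeling and leave the other part open.

Nguyen and Hüllermeier (2020) formalized this problem by adding a penalty for abstention to the loss on the predicted part. Their method first estimates probabilities and then derives a risk-minimizing partial prediction. For the F-measure, they solve the second step in time $O(m^3)$, for any penalty, provided the labels are conditionally independent. They leave the case of label dependence open, and their later treatment of further measures retains the assumption (Nguyen and Hüllermeier 2021).

Dependence between labels is one of the main reasons to treat MLC as a problem of its own. There is also a reason to expect it to be harmless: without abstention, the F-measure can be maximized efficiently under any distribution, from only $m^2+1$ probabilities (Dembczyński et al. 2011). In this paper, we show that abstention changes both what can be computed and what has to be estimated.

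Our first result is a dichotomy (Theorem 1). Near-optimal partial predictions can be computed in polynomial time exactly when the loss is concave in the number of abstentions and in the number of false negatives. The positive half is unconditional, and the negative half assumes that SAT has no randomized subexponential algorithms. Concave penalties, which Nguyen and Hüllermeier suggested on practical grounds, thus turn out to be the only tractable ones. The F-measure with a linear penalty lies on the boundary in two ways. Tractability is lost if the penalty is made strictly convex, and also if the harmonic mean of precision and recall is replaced by any smaller power mean.

Our second result concerns the two-stage approach itself (Theorem 2). For every measure and penalty in our class, a rule that bases its decision on expected values of fixed statistics needs $2^{\Theta(\sqrt m)}$ of them to reach a small constant regret. This holds even if the expectations are known exactly and computation is free. In the tractable cases, a convex surrogate with polynomially many outputs reaches the same regret.

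Sections 2 and 3 introduce the setting. Concave and non-concave losses are treated in Sections 4 and 5, and plug-in prediction in Section 6. Section 7 discusses related work, and Section 8 concludes. The proofs are collected in the supplementary material.

## 2 Multilabel Classification

We identify a labeling $y\in\mathcal Y=\{0,1\}^m$ with its set of relevant labels in $[m]=\{1,\dots,m\}$. A query instance $\boldsymbol x$ determines a conditional distribution $\mathbf p=\mathbf p(\cdot\mid\boldsymbol x)$ on $\mathcal Y$, about which we assume nothing. We write $[\![\cdot]\!]$ for the indicator function.

Let $\mathit{tp}$, $\mathit{fp}$ and $\mathit{fn}$ be the numbers of true positives, false positives and false negatives of a prediction. A *measure* is specified by a continuous function $\Psi:[0,1]^2\to[0,1]$ that is non-decreasing in both arguments, vanishes when either argument is $0$, and satisfies $\Psi(1,1)=1$. Its value is

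$$
M=\Psi\Big(\frac{\mathit{tp}}{\mathit{tp}+\mathit{fp}},\ \frac{\mathit{tp}}{\mathit{tp}+\mathit{fn}}\Big)\quad\text{if }\mathit{tp}>0,
$$

and $M=[\![\mathit{fp}=\mathit{fn}=0]\!]$ if $\mathit{tp}=0$. If $k\ge1$ labels are predicted relevant, then $M=h(\mathit{tp}/k,\mathit{fn}/k)$, where

$$
h(t,z):=\Psi\Big(t,\frac t{t+z}\Big),\qquad h(0,z):=0 .
$$

For example, $h(t,z)=2t/(1+t+z)$ for the F-measure, and $h(t,z)=t/(1+z)$ for the Jaccard measure.

## 3 MLC with Abstention

A *partial prediction* is a pair $\hat y=(P,N)$ of disjoint subsets of $[m]$, containing the labels predicted relevant and irrelevant. The learner abstains on all other labels, and these do not enter the counts:

$$
\mathit{tp}=|y\cap P|,\qquad \mathit{fp}=|P\setminus y|,\qquad \mathit{fn}=|y\cap N| .
$$

### 3.1 Risk Minimization

For a loss $L$, the regret of $\hat y$ is

$$
\operatorname{reg}_L(\hat y,\mathbf p):=\mathbf E_{\mathbf p}L(y,\hat y)-\min_{\hat y'}\mathbf E_{\mathbf p}L(y,\hat y') .
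$$

We call $L$ *tractable* if, for every fixed $\varepsilon>0$, there is a randomized algorithm that receives independent samples from an arbitrary $\mathbf p$, runs in time polynomial in $m$, and returns a prediction of regret at most $\varepsilon$ with probability at least $2/3$.

There are $3^m$ predictions, so $O(m/\varepsilon^2)$ samples determine all risks of a bounded loss to within $\varepsilon$, with high probability. The notion is therefore unchanged if $\mathbf p$ is given as an explicit list of labelings and probabilities, with time measured in the input length.

### 3.2 Generalized Loss Functions

Following Nguyen and Hüllermeier (2020), we use an additive penalty:

$$
L(y,\hat y):=1-M+g\Big(1-\frac{|P|+|N|}{m}\Big).\tag{1}
$$

A *penalty* is a continuous non-decreasing function $g:[0,1]\to[0,1]$ with $g(0)=0<g(1)$. Larger values could be truncated at $1$, because every full prediction has loss at most $1$. The two penalties in their experiments have the forms $g(a)=\kappa a$ and $g(a)=\kappa a/(1+a)$. We regard $\Psi$ and $g$ as fixed while $m$ grows, and assume that both can be evaluated to inverse-polynomial accuracy in polynomial time.

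**Concavity.** We call the loss (1) *concave* if

1. $g$ is concave, and
2. $z\mapsto h(t,z)$ is convex on $[0,\infty)$ for every $t\in[0,1]$.

In words, each further abstention adds no more to the penalty than the previous one, and each further false negative costs no more than the previous one. No condition is placed on the curvature in $t$.

## 4 The Case of Concave Losses

Once $P$ is fixed, a concave loss is a submodular function of $N$, and so has a convex extension. The difficulty is to choose $P$ jointly with $N$. We use the fact that the measure depends on $P$ only through its size and its precision. For each $y$, the precision can be estimated from a constant number of random elements of $P$, and all such samples can be enumerated.

It remains to keep $P$ and $N$ disjoint. If $P$ is a small fraction of the labels, an overlap has little effect on the penalty. If $P$ is a large fraction, then $\mathit{fn}/|P|$ can be estimated by sampling from $N$ as well. All these alternatives can be combined in a single convex function.

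**Lemma 1.** *Let $L$ be concave and $0<\varepsilon<1$. There are a polytope $\mathcal V$, a function $\tilde L:\mathcal Y\times\mathcal V\to\mathbb R_+$ that is convex in its second argument, and a randomized map $\operatorname{dec}$ from $\mathcal V$ to partial predictions, such that:*

*(a) $\mathbf E\,L(y,\operatorname{dec}(v))\le\tilde L(y,v)+\varepsilon/2$ for all $y$ and $v$;*

*(b) for every $\hat y$ there is a $v$ with $\tilde L(y,v)\le L(y,\hat y)+\varepsilon/2$ for all $y$.*

*For fixed $\varepsilon$, both $\mathcal V$ and $\tilde L(y,\cdot)$ are described by linear programs of size polynomial in $m$, and $\operatorname{dec}$ runs in polynomial time. For the F-measure with a Lipschitz concave penalty, the size is $m^{O(\varepsilon^{-4})}$.*

Both inequalities hold for each labeling separately, which is why the dependence between labels plays no role.

**Proposition 1.** *Every concave loss is tractable. Moreover, for all $\mathbf p$ and $v\in\mathcal V$,*

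$$
\mathbf E\operatorname{reg}_L(\operatorname{dec}(v),\mathbf p)\le\operatorname{reg}_{\tilde L}(v,\mathbf p)+\varepsilon .\tag{2}
$$

Taking expectations over $\boldsymbol x$ gives the same bound for the excess risk of any predictor $\boldsymbol x\mapsto v(\boldsymbol x)$. Thus $\tilde L$ can be used directly as a training loss. Allowing an error $\varepsilon$ is necessary for efficient computation.

**Remark 1.** *For the F-measure with a penalty $g(a)=\kappa a$, computing an exact risk-minimizer for an explicitly listed distribution is NP-hard.*

## 5 The Case of Non-concave Losses

We now show that every failure of concavity leads to intractability. Since the failure may be slight and confined to a short interval, we need distributions that steer an optimal prediction to a prescribed precision, recall and abstention rate. We obtain them from a continuous model.

A *block model* consists of weights $w_1,\dots,w_n>0$ with $\sum_i w_i\le1$. A *scenario* is a pair $(t,c)\in[0,1]\times[0,C]^n$, and a decision $u\in[0,1]^n$ has value

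$$
J(u;t,c):=h(t,\langle c,u\rangle)-g(1-\langle w,u\rangle).
$$

Here $u_i$ represents the fraction of block $i$ that is predicted irrelevant. We write $U(\hat y,\mathbf p):=1-\mathbf E_{\mathbf p}L(y,\hat y)$ for the utility of a prediction, and $U_0:=1-g(1)\ge0$ for the utility of full abstention.

**Lemma 2.** *For every loss (1) and all $\eta,C>0$, there is a constant $B$ with the following property. For every block model and every $m\ge B/\min_iw_i$, there are explicit product distributions $\mathbf p_{t,c}$ on $\mathcal Y$ such that:*

*(a) for every $u$ there is a $\hat y$ with $U(\hat y,\mathbf p_{t,c})\ge J(u;t,c)-\eta$ in all scenarios;*

*(b) for every $\hat y$, either $U(\hat y,\mathbf p_{t,c})\le U_0+\eta$ in all scenarios, or there is a $u$ with $U(\hat y,\mathbf p_{t,c})\le J(u;t,c)+\eta$ in all scenarios.*

Label dependence arises when the scenario is drawn at random. We use the following hypothesis, which is implied by the randomized exponential time hypothesis and implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

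**(H)** For some $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of formulas of size $s$ in time $2^{O(s^\gamma)}$.

**Proposition 2.** *Assume (H). If $g$ is not concave, then $L$ is not tractable, whatever the measure.*

The reason is that a non-concave penalty can enforce a constraint on the number of abstentions. A non-convex $h(t,\cdot)$ is hard for a different reason. It has curvature of both signs, and the two signs can be combined to express the size of a cut in a graph.

**Proposition 3.** *If $g$ is concave and $h(t,\cdot)$ is not convex for some $t$, then $L$ is not tractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Propositions 1–3 together give the dichotomy.

**Theorem 1.** *Assume (H). A loss of the form (1) is tractable under arbitrary label dependence if and only if it is concave.*

**Corollary 1.** *Assume (H). The $F_\beta$-measures and the Jaccard measure are tractable exactly for concave penalties. The power mean of precision and recall with exponent $r\in[-\infty,0]$, combined with the penalty $g(a)=\kappa a^b$, is tractable exactly if $r\ge-1$ and $b\le1$.*

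## 6 The Case of Plug-in Prediction

A *plug-in rule with $d$ statistics* consists of a map $\Phi:\mathcal Y\to\mathbb R^d$ and an arbitrary, possibly randomized, decision rule whose only input is $\mathbf E_{\mathbf p}\Phi(y)$. This describes, in the limit of perfect estimation, binary relevance, methods based on higher-order marginals, least-squares regression on label codes, and maximum-likelihood fits of an exponential family with sufficient statistics $\Phi$.

Let $d_L(m,\varepsilon)$ be the least $d$ for which some plug-in rule has expected regret at most $\varepsilon$ under every $\mathbf p$. To bound it from below, we need two distributions with identical statistics and no good prediction in common. Under the first, a certain set of labels will be safe to predict as irrelevant. Under the second, it must be unsafe, and remain so even if the learner abstains on most of it.

**Lemma 3.** *For every $\delta\in(0,1)$ there is a $c_\delta>0$ such that the following holds for large $n$. Let $\mathcal F$ be a linear space of real functions on the subsets of $[4n]$ that contains the constants and has dimension at most $2^{c_\delta\sqrt n}$. Then there are a set $T\subset[4n]$ of size $n$ and distributions $q,q'$ of a random set $S\subseteq[4n]$ such that:*

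*(a) $\mathbf E_qf=\mathbf E_{q'}f$ for all $f\in\mathcal F$;*

*(b) $q(S\cap T=\emptyset)\ge1-\delta$;*

*(c) $q'(S\cap R=\emptyset)\le\delta$ for every $R\subseteq T$ with $|R|\ge\delta n$.*

**Theorem 2.** *For every loss (1), there is an $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$,*

$$
d_L(m,\varepsilon)=2^{\Theta(\sqrt m)} .
$$

For instance, $\varepsilon_0=1/256$ works for $g(a)=a/2$ and any measure. In particular, knowing all marginals of order $o(\sqrt m/\log m)$ is not enough. There is no conflict with Proposition 1, because a minimizer of $\mathbf E_{\mathbf p}\tilde L$ depends nonlinearly on $\mathbf p$.

The obstacles in both theorems are caused by abstention.

**Remark 2.** *If only full predictions are allowed, every measure is tractable, and polynomially many statistics suffice for each fixed $\varepsilon>0$.*

## 7 Related Work

The closest work is that of Nguyen and Hüllermeier (2020; 2021), whose framework we adopt. Their algorithms for measures of precision and recall require label independence. Pillai, Fumera, and Roli (2013) optimize the F-measure under a bound on manual annotation effort by tuning thresholds, without a guarantee of Bayes-optimality.

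Without abstention, exact F-measure maximization under dependence is due to Dembczyński et al. (2011); see also Waegeman et al. (2014). Zhang, Ramaswamy, and Agarwal (2020) give a calibrated surrogate of quadratic dimension, and Zhang (2026a) shows that this order is necessary. For the Jaccard measure, Chierichetti et al. (2010) give hardness results and an approximation scheme. Zhang (2026b) proves that exact calibration for this measure needs exponential dimension, while any fixed regret is attainable with polynomially many statistics. The lower bound in Theorem 2, in contrast, holds at fixed regret.

Linear and nonlinear summaries of a distribution are compared by Agarwal and Agarwal (2015), and Ramaswamy, Tewari, and Agarwal (2018) obtain a surrogate of logarithmic dimension for multiclass rejection. The convex extension of submodular functions (Lovász 1983) was used as a surrogate by Yu and Blaschko (2015). Finocchiaro, Frongillo, and Nueve (2025) show that this surrogate is consistent for a structured abstention loss. That loss charges abstentions through the error function itself, whereas (1) removes them from the evaluation. Besides the Lovász extension, Lemma 1 uses exhaustive sampling (Arora, Karger, and Karpinski 1999) and the convexification of a union of polytopes (Balas 1998).

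Proposition 2 rests on the quasi-random PCP of Khot (2006). The exponent $\sqrt m$ comes from set disjointness (Razborov 2003; Aaronson and Ambainis 2005), whose approximate rank was applied to learning by Klivans and Sherstov (2010). Lemma 3 adapts the pattern matrix method of Sherstov (2011), starting from distributions with equal low-order moments as in Bogdanov et al. (2016). A bound on approximate rank only shows that some risk is hard to estimate. Part (c) of the lemma, together with Lemma 2, is what rules out a good decision.

## 8 Conclusion

We have determined when partial abstention with a measure of precision and recall can be carried out efficiently without assumptions on the label distribution. Under (H), the condition is concavity in abstentions and in false negatives. We have also shown that the plug-in approach needs $2^{\Theta(\sqrt m)}$ statistics, including in the cases where a convex surrogate of polynomial size exists.

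The degree of that polynomial is large, and we make no claim that the surrogate is practical in its present form. Its best dependence on $\varepsilon$ remains open. So does a corresponding classification for the rank loss, which lies outside the class studied here.

# Supplementary Material

## A Proof of Lemma 1

**Continuity.** Since $h(t,z)\le\min\{\Psi(t,1),\Psi(1,1/(1+z))\}$, the function $h$ extends to a continuous function of $(t,z/(1+z))$ on the closed unit square. Hence, for every $\eta>0$, there is a $\Lambda\ge1$ such that $|g(a)-g(a')|\le\eta+\Lambda|a-a'|$ and

$$
|h(t,z)-h(t',z')|\le\eta+\Lambda\Big(|t-t'|+\frac{|z-z'|}{1+z}\Big).\tag{3}
$$

After multiplying $\Lambda$ by $4$, we also have, for all counts and all $k>0$, $t\in[0,1]$ and $z\ge0$,

$$
|M-h(t,z)|\le\eta+\Lambda e,\qquad e:=\frac{|\mathit{tp}+\mathit{fp}-k|+|\mathit{tp}-kt|+|\mathit{fn}-kz|}{k}.\tag{4}
$$

Indeed, this is trivial for $e\ge1/2$. Otherwise $k':=\mathit{tp}+\mathit{fp}\ge k/2$, so both $|\mathit{tp}/k'-t|$ and $|\mathit{fn}/k'-z|/(1+z)$ are at most $2e$, and (3) applies. These bounds do not use concavity.

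Set $\eta=\varepsilon/8$, $\delta=\eta/\Lambda$ and $s=\lceil\delta^{-4}\rceil$. Then

$$
\frac\Lambda{\sqrt s}\le\frac\Lambda{\sqrt{s\delta}}\le\frac\Lambda{\delta\sqrt s}\le\Lambda\delta=\eta .
$$

**Thresholding.** For $b\in[0,1]^m$ and $\theta$ uniform on $[0,1]$, let $N_\theta=\{i:b_i>\theta\}$. If $R\subseteq[m]$ and $\psi$ is concave on $\{0,\dots,|R|\}$, then $\mathbf E_\theta\psi(|R\cap N_\theta|)$ is convex in $b$. To see this, write $\psi(j)$ as an affine function plus a non-negative combination of the functions $\min(j,r)$, $1\le r<|R|$. The expectation of $\min(|R\cap N_\theta|,r)$ is the sum of the $r$ largest $b_i$ with $i\in R$, which equals

$$
\min_{\sigma\in\mathbb R}\Big(r\sigma+\sum_{i\in R}(b_i-\sigma)_+\Big).
$$

This also gives a linear programming description of polynomial size.

**Templates.** For $Q\in[m]^s$, let $Q(y)$ be the fraction of entries of $Q$ that belong to $y$. If $Q$ is uniform on $R^s$ with $R\neq\emptyset$, then for every $y$,

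$$
\mathbf E_Q\Big|Q(y)-\frac{|y\cap R|}{|R|}\Big|\le\frac1{2\sqrt s}.\tag{5}
$$

For a vector $a$, write $a(y)=\sum_{i\in y}a_i$. We define three types of templates. Each template has a polytope of variables, a loss $\ell$ and a rounding rule. For each type we check two properties:

- Rounding has expected loss at most $\ell+4\eta$, for every $y$.
- Every prediction with $|P|$ in the relevant range is represented by a random template, with a choice of variables, such that $\mathbf E\,\ell\le L+4\eta$ for every $y$.

*Type 1* is indexed by a set $P$ with $|P|\le s$. The variables are $b\in[0,1]^m$ vanishing on $P$. Rounding returns $(P,N_\theta)$, and $\ell=\mathbf E_\theta L(y,(P,N_\theta))$.

The loss $L$ is a concave function of $|y\cap N|$ plus a concave function of $|N|$, so $\ell$ is convex. This includes $P=\emptyset$, where $1-M=\min(|y\cap N|,1)$. Both properties hold without error, the second with $b=\mathbf 1_N$.

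*Type 2* is indexed by $(k,Q)$ with $s<k\le\delta m$. The variables are $a,b\in[0,1]^m$ with $\sum_ia_i=k$, and

$$
\ell=\mathbf E_\theta\Big[1-h\Big(Q(y),\frac{|y\cap N_\theta|}k\Big)+g\Big(1-\frac{|N_\theta|}m\Big)\Big]+\Lambda\Big|\frac{a(y)}k-Q(y)\Big| .
$$

This is convex, again by the concavity of $L$. Rounding puts each $i$ into $P$ independently with probability $a_i$, and returns $(P,N_\theta\setminus P)$.

The returned prediction decides at least $|N_\theta|$ labels and has at most $|y\cap N_\theta|$ false negatives. Raising its false negative count to $|y\cap N_\theta|$ cannot increase $M$. Both $|P|$ and $\mathit{tp}$ have variance at most $k$, and their means are $k$ and $a(y)$. So (4) bounds the expected loss by $\ell+\eta+2\Lambda/\sqrt k\le\ell+3\eta$.

Conversely, given $(P,N)$ with $|P|=k$, draw $Q$ uniformly from $P^s$ and take $(a,b)=(\mathbf 1_P,\mathbf 1_N)$. By (4), (5) and $k/m\le\delta$,

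$$
\mathbf E_Q\,\ell\le L+(\eta+\Lambda/\sqrt s)+(\eta+\Lambda\delta)\le L+4\eta .
$$

*Type 3* is indexed by $(k,l,Q,Q')$ with $k>\max(s,\delta m)$ and $0\le l\le m-k$. The variables are $a,b\ge0$ with $a_i+b_i\le1$, $\sum_i a_i=k$ and $\sum_i b_i=l$. The convex loss is

$$
\ell=1-h\Big(Q(y),\frac{lQ'(y)}k\Big)+g\Big(1-\frac{k+l}m\Big)+\frac\Lambda k\big(|a(y)-kQ(y)|+|b(y)-lQ'(y)|\big).
$$

Rounding independently assigns each $i$ to $P$ with probability $a_i$, to $N$ with probability $b_i$, and otherwise to neither.

Each of $|P|$, $\mathit{tp}$, $\mathit{fn}$ and $|P|+|N|$ has standard deviation at most $\sqrt m/2$. Since $k^2>s\delta m$, the expected loss is at most $\ell+2\eta+2\Lambda\sqrt m/k\le\ell+4\eta$.

Conversely, given $(P,N)$ of sizes $(k,l)$, draw $Q$ from $P^s$ and $Q'$ from $N^s$, with $Q'$ arbitrary if $l=0$. Take $(a,b)=(\mathbf 1_P,\mathbf 1_N)$. By (4) and (5),

$$
\mathbf E\,\ell\le L+\eta+\frac{\Lambda(k+l)}{k\sqrt s}\le L+\eta+\frac{\Lambda}{\delta\sqrt s}\le L+2\eta .
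$$

**Combination.** Let template $j$ have polytope $\mathcal V_j$ and loss $\ell_j$. Let $\mathcal V$ consist of all $v=(\tau_j,v_j)_j$ such that $\tau$ is a probability vector and $v_j\in\tau_j\mathcal V_j$. Define

$$
\tilde L(y,v):=\sum_{j:\,\tau_j>0}\tau_j\,\ell_j(y,v_j/\tau_j).
$$

Each summand is the perspective of a convex function and is therefore convex. Its linear programming description is obtained by multiplying all constant terms by $\tau_j$. The decoder draws $j$ according to $\tau$ and rounds $v_j/\tau_j$.

As $4\eta=\varepsilon/2$, the first property gives (a). The second gives (b), with $\tau$ the distribution of the random template. There are $m^{O(s)}$ templates, each of polynomial size. For the F-measure, $h$ is Lipschitz in $(t,z/(1+z))$. If $g$ is Lipschitz too, then $\Lambda$ can be chosen independently of $\eta$, and $s=O(\varepsilon^{-4})$. ∎

## B Proof of Proposition 1

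Lemma 1(b) gives $\min_v\mathbf E_{\mathbf p}\tilde L\le\min_{\hat y}\mathbf E_{\mathbf p}L+\varepsilon/2$. Together with Lemma 1(a), this proves (2).

For tractability, let $\hat{\mathbf p}$ be the empirical distribution of $O(m/\varepsilon^2)$ samples. By Hoeffding's inequality and a union bound, all $3^m$ risks under $\hat{\mathbf p}$ are within $\varepsilon$ of those under $\mathbf p$, with probability at least $0.9$.

Linear programming finds a $v$ with $\operatorname{reg}_{\tilde L}(v,\hat{\mathbf p})\le\varepsilon$ in polynomial time. It suffices here to approximate the objective coefficients to inverse-polynomial accuracy, keeping non-negative ones non-negative. By (2) and Markov's inequality, $\operatorname{dec}(v)$ has regret at most $20\varepsilon$ under $\hat{\mathbf p}$ with probability at least $0.9$. Its regret under $\mathbf p$ is thus at most $22\varepsilon$ with probability at least $0.8$. Rescaling $\varepsilon$ completes the proof. ∎

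## C Proof of Remark 1

It is NP-hard to decide whether a cubic graph with vertex set $V$, $|V|=n$, has an independent set of size $k-1$, where $2\le k\le n+1$ (see Alimonti and Kann 2000). We may assume $n$ is large. Put $\eta=n^{-10}$ and $\vartheta=((k+1)/(2k+1))^2$.

The labels are $G=V\cup\{0\}$ and a further set $W$ of size $(n+1)\eta^{-3}$. The labeling is

- $G$ together with a uniform element of $W$, with probability $\eta$;
- $\{0\}$, with probability $\vartheta\eta$;
- a uniform edge, with probability $\eta^2$;
- $G$, otherwise.

The prediction $(G,W)$ has risk at most $3\eta$. Any error on the labeling $G$ costs at least $1/(2n+3)$, so a minimizer has $P\subseteq G$ and $N\subseteq W$. Adding an element of $W$ to $N$ changes the risk by at most $\eta/|W|-\kappa/m<0$. Hence $N=W$, and the penalty is at most $\eta^3$.

The risk is now $\eta R(P)+O(\eta^2)$, where $R(\emptyset)=1$ and, for $j=|P|\ge1$,

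$$
R(P)=\frac1{2j+1}+\vartheta-\frac{2\vartheta\,[\![0\in P]\!]}{j+1}.
$$

If $0\in P$, the derivative in $j$ has the sign of $\vartheta-((j+1)/(2j+1))^2$, and the value at $j=k$ is below $1$. Thus $R$ is minimized exactly when $0\in P$ and $|P|=k$. Its values are rationals with denominators $O(n^4)$, so distinct values differ by $\Omega(n^{-8})$. Every risk-minimizer therefore has this form.

For such $P$, let $e(P)$ be the fraction of edges inside $P$. By regularity, the expected F-measure on a uniform edge is

$$
\frac{4(k-1)}{n(k+1)}-\frac{4e(P)}{(k+1)(k+2)} .
$$

All other terms of the risk are the same for these sets $P$. So a risk-minimizer minimizes $e(P)$, which decides the question. ∎

## D Proof of Lemma 2

Let $k$ be a large integer and $B=k^5$. Below, $o(1)$ tends to zero as $k\to\infty$, uniformly in the block model, $m$, the scenario and the prediction.

Partition the labels into a core $K$ of size $k$, groups $G_i$ of size $\lfloor w_i(m-k)\rfloor\ge B/2$ for $i\in[n]$, and a remainder $G_0$. Since $m\ge Bn$, we have $\sum_{i\ge1}\big||G_i|/m-w_i\big|=o(1)$. Under $\mathbf p_{t,c}$, labels are relevant independently, with probability

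$$
t\ \text{ in }K,\qquad \frac{c_ik}{|G_i|}+\frac{k^{3/4}}m\ \text{ in }G_i,\qquad\frac{k^2}m\ \text{ in }G_0 .
$$

Outside $K$, these probabilities are at least $k^{3/4}/m$ and at most $\sigma=O(k^{-3})$.

Given $N$, put $u_i=|N\cap G_i|/|G_i|$ and $z=\langle c,u\rangle$, and define

$$
X=\frac{|y\cap K|}k,\qquad Z=\frac1k\sum_{i\ge1}|y\cap N\cap G_i| .
$$

Then $\mathbf E|X-t|\le k^{-1/2}$, $|\mathbf EZ-z|\le k^{-1/4}$ and $\operatorname{Var}Z\le(1+z)/k$. By (3),

$$
\mathbf E\,|h(X,Z)-h(t,\langle c,u\rangle)|=o(1).\tag{6}
$$

**Part (a).** Given $u$, let $P=K$ and let $N$ contain $\lfloor u_i|G_i|\rfloor$ labels of each $G_i$, $i\ge1$. Then $M=h(X,Z)$. Rounding $u$ down cannot decrease $h(t,\langle c,u\rangle)$, and the fraction of decided labels is $\langle w,u\rangle+o(1)$. The claim follows from (6).

**Part (b).** We use the first of the following cases that applies. The cases depend only on $(P,N)$.

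1. $|P|>k^2$. The expected precision is at most $1/k+\sigma$, so $\mathbf EM=o(1)$.
2. $|N|\le mk^{-1/8}$. The fraction of abstentions is $1-o(1)$, so $U\le U_0+o(1)$.
3. $|P|\le\sqrt k$. Now $\mathbf E\,\mathit{fn}\ge k^{5/8}/2$. By Chebyshev's inequality, $\mathit{fn}\ge k^{5/8}/4$ with probability $1-o(1)$. Since $\mathit{tp}\le\sqrt k$, we get $\mathbf EM=o(1)$.
4. $|N\cap G_0|>mk^{-1/2}$. With probability $1-o(1)$, we have $\mathit{fn}\ge k^{3/2}/2$. With probability at least $1-k^2\sigma$, no label of $P\setminus K$ is relevant, so that $\mathit{tp}\le k$. Again $\mathbf EM=o(1)$.

As $U_0\ge0$, the first alternative of (b) holds in all four cases.

In the remaining case, $\sqrt k<|P|\le k^2$ and $|N\cap G_0|\le mk^{-1/2}$. The fraction of decided labels is therefore $\langle w,u\rangle+o(1)$. The precision has mean at most $t+\sigma$ and variance at most $k^{-1/2}$. So, with probability $1-o(1)$, the precision is at most $X+o(1)$ and $\mathit{tp}\le kX$.

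On this event, either $\mathit{tp}=0$ and $M=0$, or the recall is at most $X/(X+Z)$, because $\mathit{fn}\ge kZ$. Monotonicity and uniform continuity of $\Psi$ give $M\le h(X,Z)+o(1)$. The second alternative now follows from (6). Finally, fix $k$ so that the total error is at most $\eta$. ∎

## E Proof of Proposition 2

**From prediction to estimation.** For a distribution $q$ of scenarios, let $J_q(u)=\mathbf E_qJ(u;t,c)$. By Lemma 2, the optimal utility under the corresponding mixture of the $\mathbf p_{t,c}$ is within $\eta$ of

$$
\max\{U_0,\ \max_uJ_q(u)\}.\tag{7}
$$

Suppose $L$ is tractable, $C$ is fixed and $q$ can be sampled efficiently. Then (7) can be estimated to any fixed accuracy in randomized time polynomial in $1/\min_iw_i$. One runs the algorithm several times and estimates the utilities of its outputs by sampling.

This reduction and the next use finitely many real constants and at most one continuous distribution, all independent of the input. Replacing them by rational, finitely supported approximations changes $J_q$ by an arbitrarily small amount, uniformly in the input and in $u$. We leave this replacement implicit.

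**The hard problem.** For a vertex set $A$ of a hypergraph, let $e(A)$ be the fraction of edges contained in $A$, counted with multiplicity. We use the following form of the quasi-random PCP theorem of Khot (2006).

> For every $\gamma>0$, there are constants $r$, $\vartheta$ and $\Delta>0$ and a randomized reduction, running in time $2^{O(s^\gamma)}$, from formulas of size $s$ to hypergraphs with edges of size at most $r$, such that the following holds with high probability. If the formula is satisfiable, some set $A$ of half the vertices has $e(A)\ge\vartheta+\Delta$. Otherwise, every such set has $e(A)\le\vartheta$.

The vertices are the proof bits and the edges are the query sets. Khot's two bounds are $(1-O(1/r))2^{-(r-1)}$ and $2^{-r}+2^{-20r}$, with $r$ large.

**A point of strict convexity.** Since $g$ is not concave, for small $\kappa>0$ the function $g(a)-\kappa a^2$ lies strictly below one of its chords somewhere. Its difference from that chord attains its minimum at an interior point $\alpha$ of the chord's interval. Hence, for some $\beta$ and all sufficiently small $|x|$,

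$$
g(\alpha+x)\ge g(\alpha)+\beta x+\kappa x^2.\tag{8}
$$

Taking $x<0$ and using monotonicity gives $\beta>0$. Taking $x>0$ then gives $g(\alpha)<g(1)$. Choose $0<\rho<\min(\alpha,1-\alpha)$ such that (8) holds for $|x|\le\rho$ and $\lambda:=2\rho\beta<g(1)-g(\alpha)$. Then choose $\mu>0$ with

$$
\lambda+\mu<g(1)-g(\alpha),\qquad\mu\le2\kappa\rho^2\Delta/r^2 .
$$

**The reduction.** Give each of the $n$ vertices a block of weight $2\rho/n$, and add an extra block of weight $1-\alpha-\rho$. All scenarios have the form $(1,C\mathbf 1_S)$ for a set $S$ of vertices. The set $S$ is a uniform singleton with probability $\lambda$, a uniform edge with probability $\mu$, and empty otherwise. The extra block causes no errors, so we may set its coordinate of $u$ to $1$.

For a vertex set $A$, put $\xi=|A|/n-1/2$ and

$$
H(A)=1-\lambda-\mu+\lambda|A|/n+\mu e(A)-g(\alpha+2\rho\xi).
$$

Taking $u$ to be the indicator of the complement of $A$ gives $J_q(u)\ge H(A)$. Conversely, given $u$, let $A=\{i:u_i<C^{-1/2}\}$. Then

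$$
h\Big(1,C\sum_{i\in S}u_i\Big)\le[\![S\subseteq A]\!]+h(1,\sqrt C),
$$

and the argument of $g$ in $J_q(u)$ is at least $\alpha+2\rho\xi-2\rho C^{-1/2}$. We can therefore fix $C$, independently of the hypergraph, such that $|\max J_q-\max H|\le\mu\Delta/8$.

Let $H_0=1-\lambda/2-\mu-g(\alpha)$, which exceeds $U_0$. By (8) and the choice of $\lambda$,

$$
H(A)\le H_0+\mu e(A)-4\kappa\rho^2\xi^2,
$$

with equality if $\xi=0$. In the satisfiable case, $\max H\ge H_0+\mu(\vartheta+\Delta)$.

In the unsatisfiable case, $e(A)\le\vartheta$ if $\xi\le0$. If $\xi>0$, a random subset of $A$ of size $n/2$ omits each vertex of $A$ with probability at most $2\xi$, so $e(A)\le\vartheta+2r\xi$. Maximizing over $\xi$ gives

$$
\max H\le H_0+\mu\vartheta+\frac{r^2\mu^2}{4\kappa\rho^2}\le H_0+\mu(\vartheta+\Delta/2).
$$

The values of (7) in the two cases are thus separated by at least $\mu\Delta/4$. Tractability would decide satisfiability in randomized time $2^{O(s^\gamma)}$ for every $\gamma>0$, contradicting (H). ∎

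## F Proof of Proposition 3

For some $\Delta>0$, it is NP-hard to estimate the largest fraction of edges in a cut of a cubic graph to within $\Delta$ (Berman and Karpinski 1999; Alimonti and Kann 2000). Let $(i,j)$ be a uniformly random oriented edge of such a graph on $[n]$. Both $i$ and $j$ are uniform vertices. The optimal cut fraction is the maximum over $u\in[0,1]^n$ of the multilinear function

$$
\operatorname{cut}(u)=2\bar u-2\,\mathbf E\,u_iu_j,\qquad\bar u:=\frac1n\sum_lu_l .
$$

**Expressing the cut.** Suppose $h(t_0,\cdot)$ is not convex. Let $W\ge0$ be a random variable with a smooth density supported close to $0$, and put $\varphi(z)=\mathbf E\,h(t_0,z+W)$. This function is smooth on $(0,\infty)$, bounded and non-increasing. It is not convex if the support of $W$ is small enough.

Hence $\varphi''(z_1)<0$ for some $z_1>0$. Since $\varphi'\le0$ everywhere, this forces $\varphi'(z_1)<0$. A bounded, non-increasing, non-constant function on a half-line cannot be concave, so also $\varphi''(z_2)>0$ for some $z_2>0$. Choose $\pi\in(0,1)$ such that

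$$
b:=-\pi\varphi''(z_1)=\tfrac12(1-\pi)\varphi''(z_2)>0 .
$$

For small $\nu>0$, define

$$
\Gamma(u)=\pi\,\mathbf E\,\varphi\big(z_1+\nu(u_i+u_j)\big)+(1-\pi)\,\mathbf E\,\varphi(z_2+\nu u_i).
$$

In the Taylor expansion, the terms in $\mathbf E\,u_i^2$ cancel. With $A=-2\pi\varphi'(z_1)-(1-\pi)\varphi'(z_2)>0$ and $A_\nu=\nu A+\nu^2b$, we obtain

$$
\begin{aligned}
\Gamma(u)&=\Gamma(0)-\nu A\bar u-\nu^2b\,\mathbf E\,u_iu_j+O(\nu^3)\\
&=\Gamma(0)-A_\nu\bar u+\tfrac12\nu^2b\,\big(\operatorname{cut}(u)+O(\nu)\big),
\end{aligned}\tag{9}
$$

uniformly in $u$ and the graph. Fix $\nu$ such that the $O(\nu)$ term has absolute value at most $\Delta/4$.

**The reduction.** Since $g$ is concave, continuous, non-decreasing and non-constant, it has a derivative $\beta>0$ at some $\alpha\in(0,1)$. In particular, $g(\alpha)<g(1)$. Let $\rho>0$ be small and put $\lambda=\beta\rho/A_\nu$. Asymptotic notation now refers to $\rho\to0$ and is uniform in the graph.

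Give each vertex a block of weight $\rho/n$, and add a block $0$ of weight $w_0=1-\alpha-\rho$. Use the following scenarios, in which unspecified entries of $c$ are zero:

- with probability $\lambda\pi$: $t=t_0$, $c_0=z_1+W$ and $c_i=c_j=\nu$;
- with probability $\lambda(1-\pi)$: $t=t_0$, $c_0=z_2+W$ and $c_i=\nu$;
- with probability $1-\lambda$: $t=1$ and $c=0$.

Suppose a maximizer of $J_q$ has $u_0=1-x$. Raising $u_0$ to $1$ lowers the expected measure by at most $\lambda$. By concavity of $g$, it lowers the penalty by at least $xw_0(g(1)-g(\alpha+\rho))$. Optimality therefore implies $x=O(\rho)$. By uniform continuity of $h$, raising $u_0$ then lowers the expected measure by only $\lambda\cdot o(1)=o(\rho)$. So we may restrict to $u_0=1$ at a cost of $o(\rho)$.

For $u_0=1$,

$$
J_q(u)=1-\lambda+\lambda\Gamma(u)-g(\alpha)-\beta\rho(1-\bar u)+o(\rho).
$$

By (9) and the choice of $\lambda$, the terms $-\lambda A_\nu\bar u$ and $\beta\rho\bar u$ cancel. For a sufficiently small fixed $\rho$, we conclude that

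$$
\Big|\frac{\max_uJ_q(u)-J_0}{\lambda\nu^2b/2}-\max_u\operatorname{cut}(u)\Big|\le\frac\Delta2,
$$

where $J_0$ does not depend on the graph. Moreover, $\max J_q\ge1-\lambda-g(\alpha+\rho)>U_0$. Estimating (7) to a suitable constant accuracy thus solves an NP-hard problem. ∎

## G Proof of Corollary 1

For $F_\beta$, we have $h=(1+\beta^2)t/(1+\beta^2(t+z))$. For the Jaccard measure, $h=t/(1+z)$, and for the geometric mean ($r=0$), $h=t/\sqrt{t+z}$. All three are convex in $z$.

For $r=-\varrho$ with $0<\varrho<\infty$, we have $h=2^{1/\varrho}\,t\,(1+(t+z)^\varrho)^{-1/\varrho}$. For $t>0$, its second derivative in $z$ has the sign of $2(t+z)^\varrho-(\varrho-1)$. This is always non-negative exactly if $\varrho\le1$. For $r=-\infty$, the function $h=t/\max(1,t+z)$ is not convex in $z$ when $0<t<1$.

Finally, $\kappa a^b$ is concave exactly if $b\le1$. The claims follow from Theorem 1. ∎

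## H Proof of Lemma 3

**Matching low-order moments.** Choose $j\ge1$ with $(1-\delta)^j\le\delta/4$. Put $\gamma=\delta/(4j)$ and $D=\lfloor\sqrt{\gamma n/3}\rfloor$. We claim that there are distributions $\mu,\mu'$ of a vector $x\in\{0,1\}^n$ that agree on all polynomials of degree at most $D$ and satisfy

$$
\mu(x\ne0)+\mu'(|x|<j)\le\delta/4 .\tag{10}
$$

By linear programming duality, the minimum of the left side equals

$$
\max_{\deg f\le D}\Big(\min_x\big([\![x\ne0]\!]+f(x)\big)+\min_x\big([\![|x|<j]\!]-f(x)\big)\Big).
$$

Suppose this exceeds $\delta/4$, and shift an optimal $f$ so that the second minimum is zero. Then $|f|\le1$, $f(0)>\delta/4$, and $f(x)\le0$ whenever $|x|=j$.

Symmetrization gives a univariate polynomial of degree at most $D$ with values in $[-1,1]$ on $\{0,\dots,n\}$, whose derivative has absolute value at least $\gamma$ somewhere in $[0,n]$. By the Ehlich–Zeller and Rivlin–Cheney inequality (see Nisan and Szegedy 1994), any such polynomial has degree at least $\sqrt{\gamma n/(\gamma+2)}>D$. This contradiction proves the claim.

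By averaging, we may take $\mu$ and $\mu'$ to be invariant under permutations of the coordinates. Under $\mu'$, the vector $x$ then vanishes on any given set of at least $\delta n$ coordinates with probability at most

$$
\delta/4+(1-\delta)^j\le\delta/2.\tag{11}
$$

**Passing to arbitrary statistics.** Identify $[4n]$ with $[n]\times\{0,1\}^2$. To $X\in\{0,1\}^{[n]\times\{0,1\}}$, associate the set

$$
S(X)=\{(i,e,X_{i,e}):i\in[n],\ e\in\{0,1\}\}.
$$

All our distributions will be supported on these sets. We therefore regard $\mathcal F$ as a space of functions of $X$, with norms and Fourier coefficients taken under the uniform distribution.

For $\pi,\sigma\in\{0,1\}^n$, let $T=\{(i,\pi_i,1-\sigma_i):i\in[n]\}$. The indicator vector of $S(X)\cap T$ is $x(X)$, where $x_i(X)=X_{i,\pi_i}\oplus\sigma_i$. Let $Q$ and $Q'$ have densities $2^n\mu(x(X))$ and $2^n\mu'(x(X))$. Under them, $x(X)$ has distribution $\mu$ and $\mu'$, respectively.

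For $I\subseteq[n]$, write $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $I_\pi=\{(i,\pi_i):i\in I\}$, and put $a_I=\mathbf E_\mu\chi_I-\mathbf E_{\mu'}\chi_I$. Then $|a_I|\le2$, and $a_I=0$ for $|I|\le D$. Fourier expansion gives

$$
\mathbf E_Qf-\mathbf E_{Q'}f=\sum_{|I|>D}a_I\,\chi_I(\sigma)\,\hat f(I_\pi).
$$

Now draw $\pi$ and $\sigma$ uniformly. A given set of coordinates of $X$ can equal $I_\pi$ for only one $I$, and does so with probability at most $2^{-|I|}$. Orthogonality in $\sigma$ and Parseval's identity yield

$$
\mathbf E_{\pi,\sigma}\big(\mathbf E_Qf-\mathbf E_{Q'}f\big)^2\le4\cdot2^{-D}\|f\|_2^2 .
$$

Sum this over an orthonormal basis of $\mathcal F$. By the Cauchy–Schwarz inequality, some choice of $\pi,\sigma$ satisfies, for all $f\in\mathcal F$,

$$
|\mathbf E_Qf-\mathbf E_{Q'}f|\le2\sqrt{2^{-D}\dim\mathcal F}\;\|f\|_2\le\frac\delta2\|f\|_\infty .
$$

The last step holds for large $n$ if we take $c_\delta=\sqrt\gamma/4$.

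**Making the match exact.** By the Hahn–Banach theorem, there is a signed measure $\omega=\omega^+-\omega^-$ with $\|\omega\|_1\le\delta/2$ that agrees with $Q-Q'$ on $\mathcal F$. Thus $Q+\omega^-$ and $Q'+\omega^+$ agree on $\mathcal F$. They have the same mass, because $\mathcal F$ contains the constants.

Let $q$ and $q'$ be their normalizations, so that (a) holds. Passing from $Q,Q'$ to $q,q'$ changes the probability of any event by at most $\delta/2$. Hence (b) and (c) follow from (10) and (11). ∎

## I Proof of Theorem 2

**Lower bound.** Let $\alpha>0$ be the smallest point with $g(\alpha)=g(1)$. Choose $\rho\in(0,\alpha)$ with $g(\alpha-\rho)\ge g(1)-1/8$, and put

$$
\gamma:=g(1)-g(\alpha-\rho/4)\in(0,1/8].
$$

Choose $0<\delta\le\gamma/4$ with $g(\alpha-2\rho\delta)\ge g(1)-\gamma/4$, and then $C$ with $h(1,C\delta)\le1/8$. Let $B$ be given by Lemma 2 for $\eta=\gamma/8$, and let $n=\lfloor\rho m/(4B)\rfloor$.

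Take $4n$ blocks of weight $\rho/(4n)$ and, if $\alpha<1$, an extra block of weight $1-\alpha$. Lemma 2 applies for large $m$. Each $S\subseteq[4n]$ defines a scenario $(1,C\mathbf 1_S)$ and hence a label distribution $\mathbf p_S$. If $\bar u$ is the mean of $u$ over the $4n$ blocks, the argument of $g$ in $J$ is at least $\alpha-\rho\bar u$, with equality when the extra coordinate is $1$.

Consider a plug-in rule with $d+1\le2^{c_\delta\sqrt n}$. Apply Lemma 3 to the span of the constants and the $d$ coordinates of $S\mapsto\mathbf E_{\mathbf p_S}\Phi$, obtaining $T$, $q$ and $q'$. Let $\tilde q$ and $\tilde q'$ be the equal mixtures of $q$ and $q'$, respectively, with the point mass at $[4n]\setminus T$. The induced label distributions $\mathbf p$ and $\mathbf p'$ satisfy $\mathbf E_{\mathbf p}\Phi=\mathbf E_{\mathbf p'}\Phi$.

The decision that equals $1$ on $T$ and on the extra block, and $0$ elsewhere, has $J_{\tilde q}\ge U_0+\gamma-\delta$. By Lemma 2(a), the optimal utility under $\mathbf p$ is at least $U_0+5\gamma/8$. Under $\mathbf p'$, it is at least $U_0$.

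Suppose $\hat y$ has regret less than $\gamma/4$ under $\mathbf p$, so that $U(\hat y,\mathbf p)>U_0+3\gamma/8$. Then the second alternative of Lemma 2(b) holds, with a $u$ satisfying $J_{\tilde q}(u)>U_0+\gamma/4$. By the choice of $\delta$, this forces $\bar u>2\delta$. Hence $R=\{i\in[4n]:u_i\ge\delta\}$ has more than $4\delta n$ elements.

If $R\not\subseteq T$, then $R$ meets $[4n]\setminus T$. If $R\subseteq T$, Lemma 3(c) applies. In both cases, a set $S\sim\tilde q'$ meets $R$ with probability at least $(1-\delta)/2$. On that event, $h(1,\langle c,u\rangle)\le1/8$. Therefore,

$$
J_{\tilde q'}(u)\le1-\frac78\cdot\frac{1-\delta}2-g(\alpha-\rho)\le U_0-\frac14 .
$$

So $\hat y$ has regret at least $1/4-\gamma/8\ge\gamma/4$ under $\mathbf p'$.

The two regrets of any prediction thus sum to at least $\gamma/4$. Since the rule receives the same input in both cases, its expected regret is at least $\varepsilon_0:=\gamma/8$ in one of them. As $n=\Theta(m)$, we get $d_L(m,\varepsilon)\ge2^{\Omega(\sqrt m)}$ for $\varepsilon<\varepsilon_0$. For $g(a)=a/2$, the choice $\rho=1/4$ gives $\varepsilon_0=1/256$.

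**Upper bound.** Let $Z_R(y)=[\![y\cap R=\emptyset]\!]$. Disjointness of two subsets of $[m]$ has a bounded-error quantum protocol with $O(\sqrt m)$ qubits of communication and no prior entanglement (Aaronson and Ambainis 2005). The acceptance matrix of a $c$-qubit protocol of this kind has rank $2^{O(c)}$ (see Buhrman and de Wolf 2001). Repetition reduces the error to any fixed $\delta>0$. So there is a space $\mathcal F_\delta$ of dimension $2^{O(\sqrt m)}$ that contains a uniform $\delta$-approximation of every $Z_R$, and hence of every convex combination of them.

By the Weierstrass theorem, $h(t,z)$ is uniformly within $\varepsilon/4$ of a polynomial in $t$ and $e^{-z}$. Let $r$ be its degree and let $A\ge1$ bound the sum of its absolute coefficients. Neither depends on $m$. Put $\delta=\varepsilon/(4A)$.

For a prediction with $|P|=k\ge1$ and $i\le r$, the function $(\mathit{tp}/k)^i$ is a polynomial of degree at most $r$ in $y$, with values in $[0,1]$. Moreover,

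$$
e^{-j\,\mathit{fn}/k}=\mathbf E_RZ_R(y),
$$

where $R$ contains each element of $N$ independently with probability $1-e^{-j/k}$. For $P=\emptyset$, we have $M=Z_N$.

Let $\Phi$ list the products of a basis of $\mathcal F_\delta$ with the monomials of degree at most $r$. It has at most $(m+1)^r2^{O(\sqrt m)}=2^{O(\sqrt m)}$ coordinates, and its span approximates the measure of every prediction uniformly to within $\varepsilon/2$. Thus $\mathbf E_{\mathbf p}\Phi$ determines every risk to within $\varepsilon/2$, and minimizing these estimates gives regret at most $\varepsilon$. ∎

## J Proof of Remark 2

A full prediction has $\mathit{fn}=|y|-\mathit{tp}$. If $|P|=k\ge1$, its measure is $h_{|y|/k}(\mathit{tp}/k)$, where $h_\lambda(t):=h(t,(\lambda-t)_+)$. By (3), the functions $h_\lambda$ are equicontinuous on $[0,1]$. Their Bernstein polynomials of some degree $r=r(\varepsilon)$ therefore approximate all of them to within $\varepsilon/2$. Consequently, the statistics $[\![|y|=l]\!]\prod_{i\in I}y_i$ with $0\le l\le m$ and $|I|\le r$ suffice. They include $[\![y=\emptyset]\!]$, which is the measure for $P=\emptyset$.

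For tractability, we repeat the proof of Lemma 1 with other templates. Each full prediction with $|P|\le s$ is a template by itself. For $k>s$ and $Q\in[m]^s$, we use variables $a\in[0,1]^m$ with $\sum_ia_i=k$, independent rounding, and the convex loss

$$
\ell=1-h_{|y|/k}(Q(y))+2\Lambda\,|a(y)/k-Q(y)| .
$$

Since $|\mathit{fn}-(|y|-kQ(y))_+|\le|\mathit{tp}-kQ(y)|$, the bounds (4) and (5) give both template properties with error at most $\eta+3\Lambda/\sqrt s\le4\eta$. The proof of Proposition 1 then applies unchanged. ∎
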